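\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Circ}{\mathcal{A}}
\newcommand{\Flow}{\mathcal{F}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\val}{val}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\title{Higher-Order Cheeger Inequalities for\\ Directed Graphs and Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
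Spectral clustering of an undirected graph into $k$ groups is justified by the
higher-order Cheeger inequality. Formulating and proving such an inequality for general
directed graphs has been an open problem. We solve it by measuring a cluster as the
difference of two nested directed cuts. The resulting $k$-way conductance $\rho_k$ is the
usual one on undirected graphs, and it equals the directed conductance for $k=2$. Using a
tight continuous relaxation, we prove
$\lambda_k^*/2\le\rho_k\le O(\sqrt{k}\log^2k)\sqrt{\lambda_k^*}$, where $\lambda_k^*$ is the
$k$-th reweighted eigenvalue of Lau, Tung and Wang. In contrast to the undirected case,
the factor $\sqrt k$ is necessary, even if an eigenvalue of arbitrarily higher index is
used. The inequality extends to directed hypergraphs of rank $r$ with an additional factor
$\sqrt{\log r}$, and to directed vertex expansion.
\end{abstract}

\section{Introduction}

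An undirected graph has at least $k$ connected components exactly when the $k$-th
eigenvalue $\lambda_k$ of its normalized Laplacian is zero. Spectral clustering relies on
a robust form of this fact. Lee, Oveis Gharan and Trevisan \cite{LGT} showed that there
are always $k$ disjoint sets of conductance $O(k^2)\sqrt{\lambda_k}$. The factor drops to
$O(\sqrt{\log k})$ if one asks only for a constant fraction of $k$ sets \cite{LGT,LRTV},
and Li \cite{Li} recently obtained a logarithmic dependence for exactly $k$ sets.

Citation, web and transaction data are directed, and here much less is known. The
Laplacian of Chung \cite{Chung} weights the arcs by the stationary flow of the random walk,
so its Cheeger inequality does not measure cuts in the given weights. Yoshida \cite{Yoshida}
proved a two-way inequality for submodular transformations, which include directed graphs
and hypergraphs, and asked for higher-order versions. The higher-order results of
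\cite{CLTZ,LM} concern symmetric cut functions.

Closest to our work is the approach by reweighted eigenvalues. It was developed for vertex
expansion in \cite{OZ,KLT} and extended to directed graphs by Lau, Tung and Wang
\cite{LTW}. Their $\lambda_k^*$ is the largest $k$-th eigenvalue of a circulation that fits
into the graph. They showed that the directed conductance lies between $\Omega(\lambda_2^*)$
and $O(\sqrt{\lambda_2^*\log(1/\lambda_2^*)})$. They also observed that the obvious analogue
for larger $k$ is false, and left open how to formulate and prove a higher-order
inequality. The obstruction is already visible on the path $1\to2\to3$. It has
$\lambda_3^*=0$, but the middle vertex has both an incoming and an outgoing arc.

In this paper we make three contributions. First, we define a $k$-way conductance $\rho_k$
for directed graphs and hypergraphs, and show that the underlying ratio has a \emph{tight}
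continuous relaxation whose dual is a circulation problem. Second, we prove for every
directed hypergraph of rank at most $r$ that
\[
  \tfrac12\lambda_k^*\;\le\;\rho_k\;\le\;C\log^2(2k)\sqrt{k\,\lambda_k^*\,\log r}.
\]
The number of sets equals the index of the eigenvalue, and no assumption on the balance of
the arcs is made. For undirected hypergraphs and vertex expansion, the bounds of
\cite{KLT,LTW} reach the order $\sqrt k$, up to logarithms, only for a constant fraction of
$k$ sets, and lose a higher power of $k$ otherwise. Thus we improve these special cases as
well. Third, we construct strongly connected graphs with
$\rho_k\ge\frac1{12}\sqrt{k\lambda_m^*}$ for any given $m\ge k$. This determines the optimal
dependence on $k$ up to a factor $O(\log^2k)$. We do not close this remaining gap, and we
make no claim on the time needed to find the $k$ sets.

\medskip\noindent{\bf Notation.}
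Let $G$ be a directed hypergraph on a set $V$ of $n$ vertices. A hyperedge $e$ has a
nonempty tail set $e^-$, a nonempty head set $e^+$ and a weight $w_e>0$. We also write $e$
for $e^-\cup e^+$, and $r\ge2$ is an upper bound on $|e|$. Directed graphs have single tails
and heads, so $r=2$, and undirected hypergraphs have $e^-=e^+$. The vertex weights
$b_v>0$ satisfy $b_v\ge\sum_{e\ni v}w_e$; the standard choice is equality. With
$\overline S=V\setminus S$ we put
\[
 \cut(S)=\sum_{e:\ e^-\cap S\neq\emptyset,\ e^+\cap\overline S\neq\emptyset}w_e,
 \qquad \vol(S)=\sum_{v\in S}b_v .
\]
The function $\cut$ is submodular, but in general not symmetric. Paths and strongly
connected components refer to the arcs in $\bigcup_e e^-\times e^+$. For $f:V\to\R$ we write
$\norm f^2=\sum_vb_vf(v)^2$, $\norm f_1=\sum_vb_v|f(v)|$ and $f_\pm=\max(\pm f,0)$. The
Euclidean norm is $|\cdot|$, and $\log$ is the natural logarithm. Throughout, $2\le k\le n$,
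and $C$ denotes an absolute constant that may change from line to line.

\section{The Directed Multi-Partitioning Problem}

A strongly connected component need not be a source or a sink. It is, however, always the
difference of two nested sets without outgoing arcs. We use the robust form of this
property.

\begin{definition}
The \textbf{boundary} and the \textbf{conductance} of a nonempty set $S\subseteq V$ are
\[
  \partial(S)=\min_{X\subseteq\overline S}\ \big(\cut(X)+\cut(X\cup S)\big),\qquad
  \phi(S)=\frac{\partial(S)}{\vol(S)} .
\]
The \textbf{$k$-way conductance} $\rho_k$ is the minimum of $\max_i\phi(S_i)$ over all
disjoint nonempty sets $S_1,\dots,S_k$.
\end{definition}

The following lemma shows that this definition extends the established ones.

\begin{lemma}\label{le:definition}
\begin{enumerate}
\item If $\cut$ is symmetric, then $\partial(S)=\cut(S)$.
\item $\rho_2$ equals the directed conductance
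$\vec\phi=\min_{\emptyset\ne S\ne V}\cut(S)/\min\{\vol(S),\vol(\overline S)\}$.
\item $\rho_k=0$ if and only if $G$ has at least $k$ strongly connected components.
\item In a directed graph, the least weight of arcs whose removal destroys all walks that
leave $S$ and return to $S$ lies between $\partial(S)/2$ and $\partial(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The choices $X=\emptyset$ and $X=\overline S$ give
$\partial(S)\le\min\{\cut(S),\cut(\overline S)\}$. Submodularity gives
$\cut(S)\le\cut(\overline X)+\cut(X\cup S)$ for $X\subseteq\overline S$. This proves the
first claim and $\rho_2\le\vec\phi$.

Let $\nu(X)=\min\{\vol(X),\vol(\overline X)\}$. Among two disjoint sets there is one, $S$, with
$\nu(S)=\vol(S)$. Since $\nu$ is subadditive under symmetric differences,
$\cut(X)+\cut(X\cup S)\ge\vec\phi\,(\nu(X)+\nu(X\cup S))\ge\vec\phi\vol(S)$. Hence
$\rho_2\ge\vec\phi$.

A set of zero cut is a union of strongly connected components, and therefore so is a set
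of zero boundary. Conversely, for a component $S$, take as $X$ the vertices outside $S$ that
are reachable from $S$. This proves the third claim.

Finally, removing the arcs that leave $X$ or $X\cup S$ destroys all returning walks.
Conversely, after such a removal, let $X$ be the set of vertices outside $S$ that are still
reachable from $S$. Every arc leaving $X$ or $X\cup S$ must have been removed.
\end{proof}

We now introduce the spectral quantity. Let $\Flow$ be the polytope of matrices
$A=\sum_eA^e$, where $A^e\ge0$ is supported on the pairs $(u,v)\in e^-\times e^+$ with $u\ne v$,
and its entries sum to at most $w_e$. Let $\Circ\subseteq\Flow$ be the polytope of
\emph{circulations}, which satisfy $\sum_vA_{uv}=\sum_vA_{vu}$ for all $u$. Our assumption
on $b$ gives
\begin{equation}\label{eq:degree}
  \sum_v(A_{uv}+A_{vu})\le b_u\qquad\text{for all }A\in\Circ,\ u\in V.
\end{equation}
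For a scalar or vector-valued function $f$ on $V$, define
\[
  \En_A(f)=\frac12\sum_{u,v}A_{uv}|f(u)-f(v)|^2,\qquad \En^*(f)=\max_{A\in\Circ}\En_A(f).
\]
Let $L_A$ be the self-adjoint operator on $(\R^V,\norm\cdot)$ with quadratic form $\En_A$, and
let $\lambda_1(A)\le\dots\le\lambda_n(A)$ be its eigenvalues. Following \cite{LTW}, the
\textbf{$k$-th reweighted eigenvalue} is
\[
  \lambda_k^*=\max_{A\in\Circ}\lambda_k(A).
\]

\begin{lemma}\label{le:easy}
For all nonempty $S$ we have $\En^*(\ones_S)\le\partial(S)$. Moreover, $\lambda_k^*\le2\rho_k$.
\end{lemma}
\begin{proof}
For a circulation, $\En_A(\ones_X)=\sum_{u\in X,v\notin X}A_{uv}\le\cut(X)$. A pair separated
by $S$ is separated by $X$ or by $X\cup S$, which proves the first claim. If $S_1,\dots,S_k$
attain $\rho_k$, then every pair meets at most two of them. So every $f=\sum_ic_i\ones_{S_i}$
satisfies $\En_A(f)\le2\sum_ic_i^2\En_A(\ones_{S_i})\le2\rho_k\norm f^2$, and the
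Courant--Fischer theorem applies.
\end{proof}

\subsection{A tight continuous relaxation of $\phi$}

The Lov\'asz extension of the cut is
\[
 R(f)=\int_{-\infty}^\infty\cut(\{f>t\})\,dt
     =\sum_ew_e\max_{u\in e^-,\,v\in e^+}(f(u)-f(v))_+
     =\max_{A\in\Flow}\sum_{u,v}A_{uv}(f(u)-f(v)).
\]
We relax both sets in the definition of $\partial$ and put
\[
  N(g)=\min_{\pi\in\R^V}\ \big(R(\pi)+R(\pi+g)\big).
\]
The next theorem uses the thresholding argument for ratios of set functions from
\cite{HS,RH}, here applied to two functions at a common level.

\begin{theorem}\label{th:tight}
For every nonempty $\Omega\subseteq V$,
\[
 \min_{\emptyset\ne S\subseteq\Omega}\phi(S)
 =\min_{g\ge0,\ g\ne0,\ \supp g\subseteq\Omega}\frac{N(g)}{\norm g_1}.
\]
\end{theorem}
\begin{proof}
Taking $\pi=\ones_X$ shows that $N(\ones_S)\le\partial(S)$. Conversely, let $\phi_0$ be the
left-hand side. Given $g$ and $\pi$, put $X_t=\{\pi>t\}$ and
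$S_t=\{\pi\le t<\pi+g\}\subseteq\Omega$. These sets are disjoint, and their union is
$\{\pi+g>t\}$. Therefore
\[
 R(\pi)+R(\pi+g)=\int\big(\cut(X_t)+\cut(X_t\cup S_t)\big)\,dt
 \ge\phi_0\int\vol(S_t)\,dt=\phi_0\norm g_1.\qedhere
\]
\end{proof}

As in \cite{LTW}, a vertex potential $\pi$ is dual to flow conservation. This connects $N$
to circulations.

\begin{lemma}\label{le:dual}
For all $g,h\in\R^V$,
\[
 N(g)\le\max_{A\in\Circ}\sum_{u,v}A_{uv}|g(u)-g(v)|,\qquad
 N(h^2)\le2\sqrt{\En^*(h)}\,\norm h .
\]
\end{lemma}
\begin{proof}
By linear programming duality we may exchange the minimum over $\pi$ with the two maxima
over $\Flow$. Thus $N(g)$ is the maximum of $\sum A''_{uv}(g(u)-g(v))$ over those
$A',A''\in\Flow$ for which $A=(A'+A'')/2$ is a circulation. For these,
\[
 \sum A''_{uv}(g(u)-g(v))\le2\sum A_{uv}(g(u)-g(v))_+=\sum A_{uv}|g(u)-g(v)|,
\]
because $\sum A_{uv}(g(u)-g(v))=0$. The second claim follows by the Cauchy--Schwarz
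inequality, since \eqref{eq:degree} gives $\sum A_{uv}(h(u)+h(v))^2\le2\norm h^2$.
\end{proof}

It therefore suffices to find $k$ disjointly supported functions that vary little along
\emph{every} circulation. The undirected theory gives such functions for each circulation
separately. We treat this case first and then exchange the quantifiers.

\section{Localization for a Single Circulation}

The following lemma is a statement about undirected graphs. Results of this type are
proved in \cite{LGT} with a polynomial loss, and in \cite{Li} with a polylogarithmic loss.
We include a short proof of the form we need. It uses the Borsuk--Ulam theorem to bisect
several sets at once, as in \cite{Funano}, and thresholds with buffers, as in \cite{MMSV}.

\begin{lemma}\label{le:single}
Let $A\in\Circ$, $\lambda>\lambda_k(A)$ and $\kappa=600^2\lambda\log_2^2(4k)$. There are $k$ nonzero,
nonnegative functions $h$ with disjoint supports, each satisfying $\En_A(h)\le\kappa\norm h^2$.
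\end{lemma}
\begin{proof}
Write $\En=\En_A$, $\varepsilon=1/\log_2(4k)\le1/3$ and $\eta=\varepsilon/600$, so that
$\lambda=\eta^2\kappa$. For $h:V\to[0,1]$ define
\[
  \gain(h)=\kappa\norm h^2-\En(h),\qquad \val(h)=\frac{\gain(h)_+}{\norm h^{2\varepsilon}},
  \qquad\val(0)=0.
\]
The function $\val$ is continuous, and a family with disjoint supports has at most $n$
nonzero members. Hence some such family $h_1,\dots,h_q$ maximizes $\sum_i\val(h_i)$. We
discard members of value zero. If $q\ge k$ we are done, so assume $q<k$, and put
$m_i=\norm{h_i}^2$.

\emph{A function that avoids half of each $h_i$.}
The midpoint of the interval of medians of $f$ under the weights $b_vh_i(v)^2$ is a
continuous odd function of $f$. By the Borsuk--Ulam theorem, all $q$ midpoints vanish for
some nonzero $f$ in the span of the first $k$ eigenfunctions of $L_A$. Since
$\En(f_+)+\En(f_-)\le\En(f)$, we can replace $f$ by $f_+$ or $f_-$ and obtain a nonzero
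$f\ge0$ with
\begin{equation}\label{eq:minority}
 \En(f)\le\lambda\norm f^2,\qquad \norm{h_i\ones_{\{f>0\}}}^2\le m_i/2\quad\text{for all }i.
\end{equation}

\emph{Thresholding.}
For $t>0$ let $\sigma_t(z)$ be $(z-t)/(\eta t)$ clipped to $[-1,1]$, and put
$T_t=\{f\ge(1+\eta)t\}$ and $Z_t=\{|f-t|<\eta t\}$. Using $\eta\le1/2$,
\[
 \int_0^\infty\vol(T_t)\,2t\,dt=\frac{\norm f^2}{(1+\eta)^2}\ge\frac49\norm f^2,\qquad
 \int_0^\infty\vol(Z_t)\,2t\,dt=\frac{4\eta\norm f^2}{(1-\eta^2)^2}\le\frac{64}9\eta\norm f^2 .
\]
For $z>0$ we have
$\int_0^\infty\sigma_t'(z)^2\,2t\,dt=\frac2{\eta^2}\log\frac{1+\eta}{1-\eta}\le\frac{40}{9\eta}$.
Together with $(\sigma_t(y)-\sigma_t(x))^2\le(y-x)\int_x^y\sigma_t'(z)^2dz$, this gives
$\int_0^\infty\En(\sigma_t\circ f)\,2t\,dt\le\frac{40}9\eta\kappa\norm f^2$. Hence there is a $t$
for which $T=T_t$ is nonempty and, with $Z=Z_t$ and $s=\sigma_t\circ f$,
\begin{equation}\label{eq:buffer}
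  \kappa\vol(Z)+2\En(s)\le36\,\eta\kappa\vol(T)\le36\,\eta\kappa M,
  \qquad\text{where } M=\norm{s_+}^2 .
\end{equation}

\emph{Splitting one function.}
Let $h_i^\pm=\min(h_i,s_\pm)$. Outside $Z$, one of these equals $h_i$ and the other is zero.
Writing $\Delta$ for the difference across a pair of vertices, we have
\[
  (\Delta h_i^+)^2+(\Delta h_i^-)^2\le(\Delta h_i)^2+(\Delta s)^2 .
\]
Indeed, if $s$ has strictly opposite signs at the two vertices, the left-hand side is at
most $(\Delta s)^2$. Otherwise one of its terms vanishes, and the other is at most
$\max\{(\Delta h_i)^2,(\Delta s)^2\}$. The left-hand side is zero unless the pair meets
$\supp h_i$, and a pair meets at most two supports. Thus there are $\delta_i\ge0$ with
\begin{equation}\label{eq:defect}
 \gain(h_i^+)+\gain(h_i^-)\ge\gain(h_i)-\delta_i,\qquad
 \sum_i\delta_i\le\kappa\vol(Z)+2\En(s)\le36\,\eta\kappa M .
\end{equation}
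Put $l_i=\val(h_i)-\val(h_i^-)$. Replacing $h_i$ by $h_i^+,h_i^-$ cannot improve the family,
so $\val(h_i^+)\le l_i$. By \eqref{eq:minority}, $\norm{h_i^+}^2\le m_i/2$, and clearly
$\norm{h_i^-}^2\le m_i$. Therefore
\[
 m_i^\varepsilon l_i\le\gain(h_i)-\gain(h_i^-)\le\gain(h_i^+)+\delta_i
 \le(m_i/2)^\varepsilon l_i+\delta_i .
\]
As $1-2^{-\varepsilon}\ge\varepsilon/2$, we obtain $l_i\le2\delta_i/(\varepsilon m_i^\varepsilon)$.

\emph{Inserting a new function.}
The family $s_+,h_1^-,\dots,h_q^-$ has disjoint supports, so $\val(s_+)\le\sum_il_i$. By
\eqref{eq:buffer}, $\val(s_+)\ge(1-18\eta)\kappa M^{1-\varepsilon}\ge0.99\,\kappa M^{1-\varepsilon}$.
An index with $m_i<M/(4k)^2$ has
$l_i\le\kappa m_i^{1-\varepsilon}\le\kappa M^{1-\varepsilon}/(4k)$. Every other index has
$m_i^{-\varepsilon}\le(4k)^{2\varepsilon}M^{-\varepsilon}=4M^{-\varepsilon}$. By \eqref{eq:defect},
\[
 \sum_il_i\le\Big(\frac14+\frac{288\,\eta}\varepsilon\Big)\kappa M^{1-\varepsilon}
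 =0.73\,\kappa M^{1-\varepsilon},
\]
a contradiction.
\end{proof}

We also need the functions to be constant on a substantial set. This follows from the
classical dyadic truncation of Maz'ya \cite{Mazya}.

\begin{lemma}\label{le:plateau}
Let $f\ge0$ be nonzero with $\En_A(f)\le\kappa\norm f^2$, where $\kappa>0$. There is $h:V\to[0,1]$
with $\supp h\subseteq\supp f$ such that $K=\{h=1\}$ is nonempty,
$\En_A(h)\le28\kappa\vol(K)$ and $\norm h^2\le28\vol(K)$.
\end{lemma}
\begin{proof}
For $j\in\mathbb Z$ put $h_j=\min\{1,(2^{-j}f-1)_+\}$ and $K_j=\{f\ge2^{j+1}\}$. On every pair,
$\sum_j2^j|\Delta h_j|=|\Delta f|$, so $\sum_j4^j\En_A(h_j)\le\En_A(f)$. Summing geometric
series gives $\sum_j4^j\norm{h_j}^2\le\frac43\norm f^2$ and
$\sum_j4^j\vol(K_j)\ge\frac1{12}\norm f^2$. So some $j$ has $K_j\ne\emptyset$ and
$\En_A(h_j)+\kappa\norm{h_j}^2\le28\kappa\vol(K_j)$.
\end{proof}

\section{Localization for All Circulations}

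The map $A\mapsto\lambda_k(A)$ is not concave for $k>2$. For this reason \cite{KLT,LTW} work
with the sum of the first $k$ eigenvalues, whose dual is an embedding of fixed trace. We
replace the trace constraint by a linear term. The trace of the optimal embedding then
decides which of two rounding methods applies.

\begin{lemma}\label{le:saddle}
For every $\Lambda>0$ there are $A\in\Circ$ and $F:V\to\R^n$ such that, with
$D=\sum_vb_v|F(v)|^2$,
\begin{equation}\label{eq:embedding}
  \sum_vb_vF(v)F(v)^T\preceq I,\qquad \En^*(F)\le\Lambda D .
\end{equation}
Moreover, let $H$ be the span of the eigenfunctions of $L_A$ with eigenvalue less than
$\Lambda$. Then $D\ge\dim H$, and
\begin{equation}\label{eq:lipschitz}
  |f(u)-f(v)|\le\norm f\,|F(u)-F(v)|\qquad\text{for all }f\in H,\ u,v\in V .
\end{equation}
\end{lemma}
\begin{proof}
Consider $\tr((L_A-\Lambda I)Q)$, to be maximized over $A\in\Circ$ and minimized over
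self-adjoint operators $0\preceq Q\preceq I$. It is affine in each argument, and both sets
are compact and convex. So there is a saddle point $(A,Q)$. Its value is at most $0$, since
$Q=0$ is feasible. Hence $\tr(L_{A'}Q)\le\Lambda\tr Q$ for all $A'\in\Circ$. Expanding the
trace in an eigenbasis of $L_A$ shows that a minimizing $Q$ is the identity on $H$.

Let $\xi_1,\dots,\xi_n$ be an orthonormal eigenbasis of $Q$ with eigenvalues $q_j$, and set
$F(v)=(\sqrt{q_j}\,\xi_j(v))_j$. Then $\sum_vb_vF(v)F(v)^T=\mathrm{diag}(q_j)$, $D=\tr Q\ge\dim H$,
and $\En_{A'}(F)=\tr(L_{A'}Q)$. This proves \eqref{eq:embedding}. Any $f\in H$ is a combination
of the $\xi_j$ with $q_j=1$. So $f(v)=\inner{c,F(v)}$ with $|c|=\norm f$, which proves
\eqref{eq:lipschitz}.
\end{proof}

\subsection{Rounding an embedding of large trace}

If $D$ is a large multiple of $k$, we can afford to lose some clusters. We use Gaussian
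projections and a second moment bound, in the manner of \cite{LRTV}. The additional
difficulty is that the worst circulation depends on the projections. We therefore bound the
stretch of the rounding with respect to the original weights.

Let $p=1/(4k)$, and define $\tau$ by $\Prob(|Z|>\tau)=p$ for a standard Gaussian $Z$. Then
$1\le\tau\le\sqrt{2\log(8k)}$. The standard bounds on Mills' ratio give, for $x\ge0$,
\begin{equation}\label{eq:mills}
 \Prob(|Z|>\tau+1/\tau)\ge p/18,\qquad \Prob(|Z|>\tau+x)\le p\,e^{-\tau x}.
\end{equation}
Write $F(v)=|F(v)|\,x_v$ with unit vectors $x_v$. Let $\gamma_1,\dots,\gamma_{2k}$ be independent
standard Gaussian vectors. With $\theta(z)=\min\{1,\tau(|z|-\tau)_+\}$, define
\[
 \theta_i(v)=\theta(\inner{x_v,\gamma_i}),\qquad
 \chi_i=\big(\theta_i-\max_{j\ne i}\theta_j\big)_+,\qquad g_i=|F|^2\chi_i .
\]
The functions $g_i$ have disjoint supports. For $u\in V$ and $U\subseteq V$, the stretch is
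\[
 Y_i(u,U)=\max_{v\in U,\ F(v)\ne F(u)}\frac{(g_i(u)-g_i(v))_+}{|F(u)-F(v)|},
\]
where an empty maximum is zero.

\begin{lemma}\label{le:stretch}
If $|U|\le r$, then $\Ex\,Y_i(u,U)^2\le Cp\,\tau^2\log(r)\,|F(u)|^2$.
\end{lemma}
\begin{proof}
Let $x,y$ be unit vectors at distance $d>0$, and let $\gamma$ be a standard Gaussian vector.
With $Z=\inner{x,\gamma}$ we have $\inner{y,\gamma}=(1-d^2/2)Z+d'Z'$, where $0\le d'\le d$ and
$Z'$ is an independent standard Gaussian. Since $\theta$ is $\tau$-Lipschitz with values in
$[0,1]$, and $\min\{1,a\}\le\sqrt a$,
\[
 \big(\theta(\inner{x,\gamma})-\theta(\inner{y,\gamma})\big)_+
 \le\ones_{\{|Z|>\tau\}}\,\tau d\,\big(\sqrt{|Z|/\tau}+|Z'|\big).
\]
By \eqref{eq:mills}, for $s\ge1$ this exceeds $2s\tau d$ with probability at most
$p(e^{1-s^2}+2e^{-s^2/2})$. It is nonzero with probability at most $p$. So for all $s\ge0$,
\begin{equation}\label{eq:tail}
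 \Prob\big(\theta(\inner{x,\gamma})-\theta(\inner{y,\gamma})>2s\tau d\big)\le5p\,e^{-s^2/2}.
\end{equation}

Let $B$ be the event $|\inner{x_u,\gamma_i}|>\tau$. It has probability $p$ and is independent
of the $\gamma_j$ with $j\ne i$. We have
\[
 (\chi_i(u)-\chi_i(v))_+\le\ones_B\Big((\theta_i(u)-\theta_i(v))_+
   +\max_{j\ne i}(\theta_j(v)-\theta_j(u))_+\Big).
\]
Let $W$ be the maximum of $(\chi_i(u)-\chi_i(v))_+/|x_u-x_v|$ over $v\in U$ with $x_v\ne x_u$.
A union bound, \eqref{eq:tail} and $2kp=1/2$ give
$\Prob(W>4s\tau)\le p\min\{1,8re^{-s^2/2}\}$. Integrating yields
$\Ex W^2\le32p\tau^2(1+\log(8r))$.

Finally,
\[
 g_i(u)-g_i(v)=|F(u)|^2(\chi_i(u)-\chi_i(v))+(|F(u)|^2-|F(v)|^2)\chi_i(v).
\]
Here $|F(u)|\,|x_u-x_v|\le2|F(u)-F(v)|$ and $|F(u)|^2-|F(v)|^2\le2|F(u)|\,|F(u)-F(v)|$. As
$g_i(u)=0$ outside $B$, we get $Y_i(u,U)\le2|F(u)|(W+\ones_B)$, and the claim follows.
\end{proof}

\begin{lemma}\label{le:large}
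Let $c_0=2304$. If $F$ satisfies \eqref{eq:embedding} and $D\ge c_0k$, then
$\rho_k\le C\sqrt{k\Lambda\log(2k)\log r}$.
\end{lemma}
\begin{proof}
Scaling $F$ down preserves \eqref{eq:embedding}, so assume $D=c_0k$.

The mean $a=\Ex\chi_i(v)$ does not depend on $i$ or $v$. We have $\chi_i(v)=1$ if $\theta_i(v)=1$
and all other $\theta_j(v)$ vanish. So \eqref{eq:mills} gives
$a\ge\frac p{18}(1-2kp)=\frac p{36}$, and $\Ex\norm{g_i}_1=aD\ge16$.

The variable $\chi_i(v)$ is a fixed even function of the standard Gaussian vector
$(\inner{x_v,\gamma_j})_j$, and its variance is at most $a$. Its Hermite expansion has no
terms of degree one. The vectors belonging to $u$ and $v$ have coordinatewise correlation
$\inner{x_u,x_v}$, and hence $\mathrm{Cov}(\chi_i(u),\chi_i(v))\le a\inner{x_u,x_v}^2$. Thus
\[
 \mathrm{Var}\norm{g_i}_1\le a\sum_{u,v}b_ub_v\inner{F(u),F(v)}^2
 =a\tr\Big[\Big(\sum_vb_vF(v)F(v)^T\Big)^2\Big]\le aD .
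\]
By Chebyshev's inequality, $\norm{g_i}_1\ge aD/2\ge8$ with probability at least $3/4$.

Next let $J_i=\sum_ew_e\sum_{u\in e}Y_i(u,e)^2$, which does not involve any circulation.
Note that $F(u)=F(v)$ implies $g_i(u)=g_i(v)$. For every $A=\sum_eA^e\in\Circ$, the
Cauchy--Schwarz inequality and $\sum_{u,v}A^e_{uv}\le w_e$ give
\begin{equation}\label{eq:cs}
 \sum_{u,v}A_{uv}|g_i(u)-g_i(v)|\le\sqrt{2\En_A(F)\,J_i}\le\sqrt{2\Lambda D\,J_i}.
\end{equation}
By Lemma~\ref{le:stretch}, $\Ex J_i\le Cp\tau^2D\log r\le C\log(2k)\log r$. By Markov's
inequality, $J_i\le4\Ex J_i$ with probability at least $3/4$.

Each of the $2k$ indices satisfies both bounds with probability at least $1/2$. So in some
outcome at least $k$ indices do. For these, Lemma~\ref{le:dual} and \eqref{eq:cs} give
$N(g_i)/\norm{g_i}_1\le C\sqrt{k\Lambda\log(2k)\log r}$. We apply Theorem~\ref{th:tight} to
their supports.
\end{proof}

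\subsection{Rounding an embedding of small trace}

If $D$ is close to $k$, no cluster may be lost. On the other hand, by \eqref{eq:lipschitz}
every function in $H$ then has small energy for all circulations. We move the functions of
Lemma~\ref{le:single} close to $H$ with the heat semigroup, which keeps their level sets
above $1/2$ disjoint.

\begin{lemma}\label{le:small}
Let $\lambda>\lambda_k^*$, $\kappa=600^2\lambda\log_2^2(4k)$ and $\Lambda=448\,\kappa\log(43k)$. Let
$A,F,D$ be given by Lemma~\ref{le:saddle}. Then $\rho_k\le170\sqrt{\Lambda D}$.
\end{lemma}
\begin{proof}
Lemmas~\ref{le:single} and~\ref{le:plateau}, applied to $A$, give disjointly supported
$h_1,\dots,h_k:V\to[0,1]$ with
\[
 \mu_i=\vol(\{h_i=1\})>0,\qquad\En_A(h_i)\le28\kappa\mu_i,\qquad\norm{h_i}^2\le28\mu_i .
\]
Let $t=1/(448\kappa)$ and $P=e^{-tL_A}$. Since $-L_A$ generates a Markov chain, $P$ preserves
nonnegativity and constants. Thus $Ph_i\ge0$ and $\sum_iPh_i\le1$, and the functions
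\[
  y_i=\mu_i^{-1/2}\,(Ph_i-\tfrac12)_+
\]
have disjoint supports. From $(1-e^{-x})^2\le x$ we get
$\norm{Ph_i-h_i}^2\le t\,\En_A(h_i)\le\mu_i/16$. Hence $\norm{y_i}\ge\frac12-\frac14=\frac14$.

Let $\Pi$ be the orthogonal projection onto $H$, and put
\[
 z_i=\mu_i^{-1/2}\,(\Pi Ph_i-\tfrac12)_+,\qquad f_i=\big(z_i-\max_{j\ne i}z_j\big)_+ .
\]
The $f_i$ have disjoint supports. All eigenvalues of $L_A$ on $H^\perp$ are at least
$\Lambda$, so $\norm{z_i-y_i}\le\sqrt{28}\,e^{-t\Lambda}\le1/(8k)$. Since
$y_i=(y_i-\max_{j\ne i}y_j)_+$, we have $|f_i-y_i|\le\sum_j|z_j-y_j|$ pointwise. Therefore
$\norm{f_i}\ge1/8$.

By \eqref{eq:lipschitz}, $|z_j(u)-z_j(v)|\le\sqrt{28}\,|F(u)-F(v)|$ for every $j$. The same
bound holds for a maximum of the $z_j$. So $|f_i(u)-f_i(v)|\le2\sqrt{28}\,|F(u)-F(v)|$, and
$\En^*(f_i)\le112\Lambda D$. By Lemma~\ref{le:dual} and Theorem~\ref{th:tight}, each $\supp f_i$
contains a set of conductance at most $16\sqrt{112\Lambda D}\le170\sqrt{\Lambda D}$.
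\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For every directed hypergraph of rank at most $r$ and all $2\le k\le n$,
\[
  \tfrac12\lambda_k^*\;\le\;\rho_k\;\le\;C\log^2(2k)\sqrt{k\,\lambda_k^*\,\log r}.
\]
Moreover, if $c_0k\le n$, then $\rho_k\le C\sqrt{k\log(2k)\,\lambda_{c_0k}^*\,\log r}$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{le:easy}. Fix $\lambda>\lambda_k^*$ and take $\Lambda$ as in
Lemma~\ref{le:small}, so that $\Lambda\le C\lambda\log^3(2k)$. Apply Lemma~\ref{le:saddle}. If
$D\ge c_0k$ we use Lemma~\ref{le:large}, and otherwise Lemma~\ref{le:small}. In both cases
$\rho_k\le C\sqrt{k\Lambda\log(2k)\log r}$. Now let $\lambda$ decrease to $\lambda_k^*$.

For the last claim, take any $\Lambda>\lambda_{c_0k}^*$. Then $D\ge\dim H\ge c_0k$, so
Lemma~\ref{le:large} applies.
\end{proof}

For directed graphs, Lemma~\ref{le:definition} gives the theorem a direct reading. The
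eigenvalue $\lambda_k^*$ is small if and only if there are $k$ disjoint groups such that, for
each group, removing a few arcs makes it impossible to leave the group and come back. The
bounds depend neither on $n$ nor on the ratios of the weights, and they contain no factor
$\log(1/\lambda_k^*)$.

\section{General versus Balanced Directed Graphs}

For undirected graphs the loss in the higher-order Cheeger inequality is logarithmic in
$k$. The next theorem shows that a polynomial loss is unavoidable for directed graphs. The
reason is that many clusters can share one return arc. Each of them can saturate this arc
alone, while a single circulation has to divide it among them.

\begin{theorem}\label{th:lower}
For all integers $m\ge k\ge2$ and $\ell\ge1$ there is a strongly connected directed graph,
with $b$ equal to the degree, such that
\[
 \rho_k\ge\frac1{5(\ell+1)},\qquad\lambda_m^*\le\frac{\pi^2}{2k(\ell+1)^2}.
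\]
In particular, $\rho_k\ge\frac1{12}\sqrt{k\lambda_m^*}$.
\end{theorem}
\begin{proof}
Join a vertex $s$ to a vertex $t$ by $2m$ internally disjoint directed paths, each with
$\ell$ inner vertices and unit weights. Add an arc from $t$ to $s$ of weight $\beta=2m/k$.
Then $\vol(V)=4m(\ell+1)+2\beta\le5m(\ell+1)$.

A circulation $A$ is given by path flows $a_j\in[0,1]$ with $\sum_ja_j\le\beta$. At least $m$
paths have $a_j\le2/k$. On such a path consider the function that equals
$\sin(\pi i/(\ell+1))$ at the $i$-th inner vertex and is zero off the path. Its Rayleigh
quotient is $a_j\sin^2\frac\pi{2(\ell+1)}\le\frac{\pi^2}{2k(\ell+1)^2}$. Functions on different
paths are orthogonal for both $\En_A$ and $\norm\cdot^2$. This proves the bound on
$\lambda_m^*$.

Among $k$ disjoint sets there is one, $S$, with $s\notin S$ and
$\vol(S)\le\vol(V)/(k-1)\le5\beta(\ell+1)$. Suppose that $S$ meets $q$ of the paths, where
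$q=2m$ if $t\in S$. Spread a flow of value $\min\{\beta,q\}$ evenly over these paths and return
it along $(t,s)$. All of it visits both $S$ and $s$, so Lemma~\ref{le:easy} gives
$\partial(S)\ge\min\{\beta,q\}$. If $q\ge\beta$, then $\phi(S)\ge1/(5(\ell+1))$. Otherwise
$t\notin S$, so $\vol(S)\le2\ell q$ and $\phi(S)\ge1/(2\ell)$.
\end{proof}

Letting $\ell$ grow shows that the square root of the eigenvalue is necessary as well. The
transition between the undirected and the directed behaviour is governed by the imbalance
of the cuts. A directed graph is \emph{$\alpha$-balanced}, for $\alpha\ge1$, if
$\cut(\overline S)\le\alpha\cut(S)$ for all $S$.

\begin{theorem}\label{th:balanced}
Every $\alpha$-balanced directed graph satisfies
\[
  \rho_k\le C\log^2(2k)\sqrt{\min\{k,\alpha\}\,\lambda_k^*}.
\]
For all integers $k,\alpha\ge2$ there is a strongly connected $\alpha$-balanced graph with
$\rho_k\ge\frac1{12}\sqrt{\min\{k,\alpha\}\,\lambda_k^*}$.
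\end{theorem}
\begin{proof}
Hoffman's theorem \cite{Hoffman} states that a circulation between given lower and upper
capacities exists if, for every set, the lower capacity entering it is at most the upper
capacity leaving it. So some $A\in\Circ$ sends at least $w_e/\alpha$ along every arc $e$, and
hence $\En^*\le\alpha\En_A$. Lemmas~\ref{le:single} and~\ref{le:dual} and
Theorem~\ref{th:tight} give $\rho_k\le C\log(2k)\sqrt{\alpha\lambda_k^*}$. Together with
Theorem~\ref{th:main}, this proves the upper bound.

Let $k'=\min\{k,\alpha\}$, and take the graph of Theorem~\ref{th:lower} with $(k',k)$ in place
of $(k,m)$. The circulation with all $a_j=1/k'$ uses at least a fraction $1/k'$ of every arc,
so the graph is $k'$-balanced. It satisfies $\rho_k\ge\rho_{k'}\ge\frac1{12}\sqrt{k'\lambda_k^*}$.
\end{proof}

\section{Vertex Expansion and Submodular Cuts}

We finally extend the result to two other cut functions. Consider first a directed graph
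with vertex capacities $c_v>0$, in which every vertex has at most $r\ge2$ neighbors. Let
$\cut(S)$ be the total capacity of the out-neighbors of $S$ outside $S$. This is the cut of
the hypergraph with one hyperedge of weight $c_v$ from the in-neighbors of $v$ to $v$, for
each $v$ that has an in-neighbor. Its polytope $\Circ$ consists of the circulations that
send at most $c_v$ through each $v$. We take $b=2c$, which may be far below the degree in
this hypergraph.

\begin{theorem}
The bounds of Theorem~\ref{th:main} hold for directed vertex expansion, with $r$ an upper
bound on the number of neighbors of a vertex.
\end{theorem}
\begin{proof}
The assumption on $b$ was used only for \eqref{eq:degree} and to bound $\Ex J_i$. The former
holds by the capacity constraints. For the latter, redefine
$J_i=\sum_ub_uY_i(u,U_u)^2$, where $U_u$ is the set of in- and out-neighbors of $u$. Charging
each arc to the endpoint with the larger value of $g_i$ and using \eqref{eq:degree} proves
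\eqref{eq:cs}. Lemma~\ref{le:stretch} gives the same bound on $\Ex J_i$ as before.
\end{proof}

Second, let $\Gamma=\sum_e\Gamma_e$ be the cut of a submodular transformation, where each
$\Gamma_e$ is nonnegative and submodular, depends on at most $r$ vertices, and vanishes on
$\emptyset$ and $V$. Every such function on $r$ elements is approximated within a factor
$r^2/4$ by the cut of a directed graph on these elements \cite{DDSSS}. The union $G'$ of
these graphs satisfies $\Gamma\le\cut_{G'}\le\frac{r^2}4\Gamma$. Let $b$ be at least the degree in
$G'$, and define $\rho_k(\Gamma)$ with $\Gamma$ in place of $\cut$. Theorem~\ref{th:main}, applied
to $G'$, gives
\[
  \frac2{r^2}\,\lambda_k^*(G')\;\le\;\rho_k(\Gamma)\;\le\;C\log^2(2k)\sqrt{k\,\lambda_k^*(G')}.
\]
Thus a higher-order Cheeger inequality holds for all such transformations of bounded rank,
symmetric or not. We do not claim that the dependence on $r$ is optimal here.

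\end{document}
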